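# Inference for Low-rank Estimation without Leave-one-out Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Choi and Kwon (2021), the asymptotic normality of group averages of the two-step least squares estimator started from a weighted nuclear norm penalized estimator. The existing proof follows a non-convex gradient descent sequence together with leave-one-out copies of it. We replace all of these with one explicit matrix, the soft-thresholded singular value decomposition of the signal plus the inverse probability weighted noise. Comparing two values of the convex objective shows that the penalized estimator agrees with this matrix to first order. One regression lemma, applied twice, then gives a linear expansion of the final estimator that is uniform over entries. The proof uses only linear algebra and textbook probability inequalities. It needs no gaps between the nonzero singular values and no cluster structure in the missing pattern, and it weakens the rate conditions.

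## 1 Introduction

Suppose that an $N\times T$ panel is generated by

$$z_{it}=M_{it}+\varepsilon_{it},\qquad M_{it}=\beta_i'F_t+M^R_{it},\tag{1.1}$$

and that $z_{it}$ is recorded only when an indicator $\omega_{it}$ equals one. The loadings $\beta_i$ and factors $F_t$ are $K$-dimensional, $M^R_{it}$ is a small approximation error, and $\varepsilon_{it}$ is noise. The goal is a confidence interval for the average of $M_{it}$ over a group of units and periods.

Nuclear norm penalization is the usual way to estimate such a matrix (Candès and Recht, 2009; Candès and Plan, 2010), but its shrinkage must be removed before inference. Chernozhukov et al. (2023) remove it with two least squares steps and sample splitting. Choi and Kwon (2021), hereafter CK, show in their Theorem 3.1 that the two steps give an asymptotically normal estimator without splitting, even when observation probabilities differ across units and the indicators are cross-sectionally dependent.

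The proof of CK builds on Chen et al. (2019, 2020). It approximates the convex estimator by gradient descent on a factorized objective, introduces a further sequence for each omitted period and each omitted cluster of units, and controls these sequences jointly by induction. It must also select stopping points that preserve independence and reconcile several rotation matrices. The published version, Choi et al. (2024), keeps this structure. Leave-one-out sequences also underlie the row-wise bounds for non-convex estimators in Cui and Xu (2026) and Huang and Gu (2026). Xiong and Pelger (2020) and Su et al. (2025) study different estimators. We know of no earlier proof of the theorem of CK that avoids leave-one-out sequences.

Our contribution is such a proof. It has no iteration, induction or stopping point, and it never omits an observation. It rests on two facts. First, the penalized estimator is close to the solution of a denoising problem with no missing entries, which has a closed form. Second, a regression on estimated loadings can be analyzed by the Cauchy–Schwarz inequality once the first-order error of the loadings is known explicitly.

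Several ingredients are borrowed. That an approximate solution of the first-order conditions must be near the convex minimizer is the inexact dual certificate argument (Gross, 2011), which Chen et al. (2020) apply to the penalized problem. Lemma A.3 is the deterministic inequality of Chen and Li (2019); see also Bhojanapalli and Jain (2014) and, for its second part, Schur (1911). Substituting one expansion into the next is the method of Bai (2003). That shrinkage can be absorbed into a change of basis is due to Chernozhukov et al. (2023). What we add is the choice of the comparison matrix, and the observation that its accuracy is enough for both regressions.

Section 2 defines the estimator and outlines the argument. Section 3 states the results and compares the assumptions with those of CK. Section 4 treats average treatment effects, and Section 5 concludes. The Appendix contains the complete proofs.

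We use the following notation. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\psi_r(X)$ is the $r$-th largest singular value of $X$. The $i$-th row of $X$, written as a column, is $X_i$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$. The trace inner product is $\langle\cdot,\cdot\rangle$, the entrywise product is $\circ$, and $J$ is the $N\times T$ matrix of ones. We set

$$n=\min\{N,T\},\qquad m=\max\{N,T\},\qquad \ell=\log m,$$

so that $NT=mn$. Limits are taken as $n\to\infty$. We write $a\lesssim b$ for $a=O_p(b)$, and "w.p.a.1" for "with probability approaching one". The positive constants $c,C$ may change from line to line.

## 2 Model and Estimation

Stack (1.1) as $Z=M^\star+M^R+\mathcal E$, where $M^\star=\beta F'$ has the rank-$K$ singular value decomposition (SVD) $UDV'$. Let $\mathcal M=(\beta,F,M^R)$ and $\Omega=[\omega_{it}]$. The nonparametric model of CK, $M_{it}=h_t(\zeta_i)$, is the case in which $\beta_i$ collects $K$ basis functions evaluated at $\zeta_i$ and $F_t$ collects the sieve coefficients of $h_t$.

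We write $\varepsilon_{i\cdot}\in\mathbb R^T$ and $\varepsilon_{\cdot t}\in\mathbb R^N$ for a row and a column of $\mathcal E$, and likewise for $Z$ and $M^R$. We also put $\Omega_{i\cdot}=\operatorname{diag}(\omega_{i1},\dots,\omega_{iT})$ and $\Omega_{\cdot t}=\operatorname{diag}(\omega_{1t},\dots,\omega_{Nt})$.

### 2.1 Estimation procedure

Let $\hat p_i=T^{-1}\sum_t\omega_{it}$ and $\widehat\Pi=\operatorname{diag}(\hat p_1,\dots,\hat p_N)$. Define the weights and the weighted noise by

$$W=\widehat\Pi^{-1}\Omega,\qquad E=W\circ\mathcal E.$$

The penalized objective is

$$\mathcal L(X)=\frac12\sum_{i,t}W_{it}(X_{it}-z_{it})^2+\lambda\|X\|_*.\tag{2.1}$$

**Algorithm 1** (Choi and Kwon, 2021).

**Step 1** Take any minimizer $\widetilde M$ of (2.1).

**Step 2** Put $\widetilde\beta=\sqrt N\,\widetilde U$, where $\widetilde U$ holds $K$ leading left singular vectors of $\widetilde M$.

**Step 3** Put $\widehat F_t=(\widetilde\beta'\Omega_{\cdot t}\widetilde\beta)^{-1}\widetilde\beta'\Omega_{\cdot t}z_{\cdot t}$ for every $t$.

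**Step 4** Put $\widehat\beta_i=(\widehat F'\Omega_{i\cdot}\widehat F)^{-1}\widehat F'\Omega_{i\cdot}z_{i\cdot}$ for every $i$.

**Step 5** Report $\widehat M_{it}=\widehat\beta_i'\widehat F_t$.

The proofs show that all the inverses exist w.p.a.1.

### 2.2 Regularization parameter

We allow any $\lambda$, possibly data dependent, such that

$$\|E\|\le\tfrac78\lambda\ \text{ w.p.a.1},\qquad \lambda\lesssim \ell\sqrt m.\tag{2.2}$$

The first requirement is the one imposed in Section 2.4 of CK, where $\lambda$ is set to $8/7$ times an upper quantile of $\|E\|$. That choice is of order $\sqrt m$ and satisfies (2.2) for any tail probability that tends to zero and is at least $e^{-m}$. A large constant multiple of $\sqrt m$ also satisfies (2.2). Some upper bound is necessary, since $\widetilde M=0$ for large $\lambda$.

### 2.3 Proof strategy

This subsection is motivation only. Let $\mathcal S_\lambda$ be the map that replaces each singular value $\psi$ of a matrix by $(\psi-\lambda)_+$. As in Mazumder et al. (2010), the first-order condition for (2.1) can be written as a fixed point equation:

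$$\widetilde M=\mathcal S_\lambda\big(M^\star+E+W\circ M^R-(W-J)\circ(\widetilde M-M^\star)\big).$$

The last term is a product of two errors, and $M^R$ is small. This suggests the comparison matrix

$$M^\circ=\mathcal S_\lambda(M^\star+E).\tag{2.3}$$

We evaluate the neglected terms at $M^\circ$, which is explicit. Thus we never need a preliminary entrywise bound or rank bound for $\widetilde M$.

To see why this suffices, let $N=T$, fix $K$ and set $M^R=0$. The output of Algorithm 1 depends on $\widetilde\beta$ only through its column space, so we may use any basis $\check U$ of that space. The difficulty in Step 3 is to show that terms such as $(\check U-U)'\Omega_{\cdot t}\varepsilon_{\cdot t}$ vanish, although the two factors are dependent. Their norms are of order $n^{-1/2}$ and $n^{1/2}$, so the Cauchy–Schwarz inequality just fails. The comparison with $M^\circ$, however, supplies a basis

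$$\check U=U+EVD^{-1}+R,\qquad \|R\|\lesssim \ell/n.$$

The contribution of $EVD^{-1}$ is a sum of independent variables given $(\mathcal M,\Omega)$, and the Cauchy–Schwarz inequality now handles $R$. The estimated factors inherit an expansion of the same form, so the same argument covers Step 4.

## 3 Asymptotic Results

Let $\mathcal G=\mathcal I\times\mathcal T$ be a nonrandom group of units and periods, and let $g=\min\{|\mathcal I|,|\mathcal T|\}$. Denote by $\bar\beta_{\mathcal I}$ the average of $\beta_i$ over $\mathcal I$, and by $\bar F_{\mathcal T}$ the average of $F_t$ over $\mathcal T$. After each assumption we explain how it follows from those of CK.

**Assumption 3.1** (Factors and loadings). *There is a nonrandom sequence $\rho\ge0$ such that, w.p.a.1:*

*(i) $\max_i\|\beta_i\|^2\le CK$, $\max_t\|F_t\|^2\le CK$ and $\max_{i,t}|M^R_{it}|\le\rho$;*

*(ii) $\beta'\beta\succeq cNI_K$ and $F'F\succeq cTI_K$;*

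*(iii) $\psi_1(M^\star)\le C\psi_K(M^\star)$.*

Part (i) follows from Assumption 3.1 (i)–(iii) of CK, with $\rho=CK^{-\nu}$. Part (ii) is their Assumption 3.1 (iv), and part (iii) is the first inequality in their Assumption 3.4. We do not need their eigengap condition or their Assumption 3.1 (v).

CK have the stronger bound $\|F_t\|\le C$. Read literally, this bound and (ii) keep $K$ bounded, as one sees by taking traces, whereas their Assumption 3.3 (iii) with fixed $\nu$ requires $K\to\infty$. We make no use of this conflict. Our assumption permits both fixed and growing $K$, and the proofs track every power of $K$.

**Assumption 3.2** (Noise and missing pattern). *Conditionally on $\mathcal M$:*

*(i) the $\varepsilon_{it}$ are i.i.d. and independent of $\Omega$, with mean zero, fixed variance $\sigma^2>0$ and sub-Gaussian norm at most $C\sigma$;*

*(ii) the columns of $\Omega$ are independent, and $\omega_{it}$ has mean $p_i\ge\underline p$ for a constant $\underline p>0$;*

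*(iii) each column $\ddot\omega_t$ of $\ddot\Omega=[\omega_{it}-p_i]$ satisfies $\mathbb E[\exp(x'\ddot\omega_t)\mid\mathcal M]\le\exp(C\|x\|^2)$ for all $x\in\mathbb R^N$.*

This is contained in Assumption 3.2 (i)–(iii) of CK. They do not display the conditioning on $\mathcal M$ in every clause. We read it throughout, in line with their use of conditional concentration inequalities (their footnote 19; see also Remark A.1). Their cluster and covariance conditions, parts (iv) and (v), are not needed.

**Assumption 3.3** (Rates). *With $\eta=K^{3/2}\ell/n+\rho$,*

$$\sqrt{gm}\,K^{3/2}\eta=\frac{\sqrt{gm}\,K^3\ell}{n}+\sqrt{gm}\,K^{3/2}\rho\longrightarrow0.$$

Assumption 3.3 (i) of CK requires the first summand to vanish even after multiplication by $\sqrt K\,\ell$. For $\rho=CK^{-\nu}$, their Assumption 3.3 (iii) says exactly that the second summand vanishes. Their Assumption 3.3 (ii) is not needed. The following theorem therefore contains Theorem 3.1 of CK.

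**Theorem 3.1.** *Let Assumptions 3.1–3.3 and (2.2) hold, and let $\|\bar\beta_{\mathcal I}\|\ge c$ and $\|\bar F_{\mathcal T}\|\ge c$ w.p.a.1. Then*

$$\mathcal V_{\mathcal G}^{-1/2}\,\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}(\widehat M_{it}-M_{it})\xrightarrow{D}\mathcal N(0,1),$$

*where*

$$\mathcal V_{\mathcal G}=\frac{\sigma^2}{|\mathcal T|^2}\sum_{t\in\mathcal T}\bar\beta_{\mathcal I}'(\beta'\Omega_{\cdot t}\beta)^{-1}\bar\beta_{\mathcal I}+\frac{\sigma^2}{|\mathcal I|^2}\sum_{i\in\mathcal I}\bar F_{\mathcal T}'(F'\Omega_{i\cdot}F)^{-1}\bar F_{\mathcal T}.$$

The feasible version, Theorem 3.2 of CK, follows with little extra work. Let $\widehat\sigma^2$ be the mean of $(z_{it}-\widehat M_{it})^2$ over the observed entries. Define $\widehat{\mathcal V}_{\mathcal G}$ by substituting $(\widehat\beta,\widehat F,\widehat\sigma^2)$ for $(\beta,F,\sigma^2)$ in $\mathcal V_{\mathcal G}$.

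**Theorem 3.2** (Feasible CLT). *Theorem 3.1 remains true with $\widehat{\mathcal V}_{\mathcal G}$ in place of $\mathcal V_{\mathcal G}$.*

Both theorems come from the next two propositions, which assume Assumptions 3.1–3.3 and (2.2).

**Proposition 3.3** (Penalized estimator). *Every minimizer of (2.1) satisfies $\|\widetilde M-M^\circ\|_F\lesssim\eta\sqrt{NT}$. W.p.a.1, the column space of $\widetilde\beta$ has a basis*

$$\check U=U+EVD^{-1}+R,\qquad\|R\|\lesssim\eta.$$

Define the coefficients from regressing the noise on the true singular vectors:

$$A_i=(V'\Omega_{i\cdot}V)^{-1}V'\Omega_{i\cdot}\varepsilon_{i\cdot},\qquad B_t=(U'\Omega_{\cdot t}U)^{-1}U'\Omega_{\cdot t}\varepsilon_{\cdot t}.$$

They are the rows of an $N\times K$ matrix $A$ and a $T\times K$ matrix $B$.

**Proposition 3.4** (Uniform linear expansion).

$$\max_{i,t}\big|\widehat M_{it}-M_{it}-U_i'B_t-V_t'A_i\big|\lesssim K^{3/2}\eta.$$

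**Remark 1.** The proof uses two features of the setting of CK: the factors are strong, and the observation probabilities are bounded away from zero. Chen et al. (2019, 2020) and Choi et al. (2024) also treat vanishing observation probabilities and weaker signals. We make no claim about those regimes.

## 4 Application: Average Treatment Effects

Let $\Upsilon_{it}\in\{0,1\}$ indicate treatment, and suppose that we observe $z_{it}=M^{(\Upsilon_{it})}_{it}+\varepsilon_{it}$. Run Algorithm 1 once with $\omega^{(1)}_{it}=\Upsilon_{it}$ and once with $\omega^{(0)}_{it}=1-\Upsilon_{it}$. Let $\tau_{\mathcal G}$ be the average of $M^{(1)}_{it}-M^{(0)}_{it}$ over $\mathcal G$, and let $\widehat\tau_{\mathcal G}$ be its plug-in estimator. The next result recovers Theorem 4.2 and Corollary 4.3 of CK.

**Corollary 4.1.** *Suppose that each treatment arm satisfies the hypotheses of Theorem 3.1, with $\mathcal M$ collecting the signal components of both arms. Then*

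$$\big(\mathcal V^{(0)}_{\mathcal G}+\mathcal V^{(1)}_{\mathcal G}\big)^{-1/2}(\widehat\tau_{\mathcal G}-\tau_{\mathcal G})\xrightarrow{D}\mathcal N(0,1),$$

*and the same holds with estimated variances.*

## 5 Conclusion

With strong factors and observation probabilities bounded away from zero, the weighted nuclear norm penalized estimator equals, to first order, a soft-thresholded SVD of the signal plus weighted noise. This makes its dependence on the noise explicit, so the two least squares steps can be analyzed on the full sample directly. The asymptotic normality theorem of Choi and Kwon (2021) follows under weaker assumptions and without leave-one-out estimators.

## Appendix: Proofs

Assumptions 3.1–3.3 and (2.2) are in force throughout. Assumption 3.3 implies

$$K^3\ell/\sqrt n\to0,\qquad K^{3/2}\eta\sqrt m\to0,\qquad K\sqrt{g/n}\to0.\tag{A.1}$$

Besides Weyl's inequality and the Berry–Esseen theorem, we use four textbook facts. The numbers refer to Vershynin (2018).

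* **(F1)** If the $X_j$ are independent and centered with sub-Gaussian norms at most $C$, then $\sum_jx_jX_j$ has sub-Gaussian norm at most $C'\|x\|$ (Proposition 2.6.1). A variable with sub-Gaussian norm at most $s$ exceeds $Cs\sqrt\ell$ in absolute value with probability at most $m^{-4}$.
* **(F2)** Consider $k\ge\ell$ independent variables, each a product of two possibly dependent factors with bounded sub-Gaussian norms. Their sum is within $C\sqrt{k\ell}$ of its mean with probability at least $1-m^{-4}$ (Lemma 2.7.7 and Bernstein's inequality, Theorem 2.8.1).
* **(F3)** If $X$ is $N\times T$ and $x'Xy$ has sub-Gaussian norm at most $C$ for all unit vectors $x,y$, then $\|X\|\le C'\sqrt m$ with probability at least $1-e^{-m}$. This is a union bound over $1/4$-nets of the two spheres, as in the proof of Theorem 4.4.5.
* **(F4)** If $U_1,U_2$ have the same size and orthonormal columns, then $\|U_1U_1'-U_2U_2'\|=\|(I-U_1U_1')U_2\|=\|(I-U_2U_2')U_1\|$.

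Every union bound with (F1) or (F2) below involves $O(m^3)$ variables.

### A.1 Preliminary bounds

Let $\mathcal F$ be the $\sigma$-field generated by $(\mathcal M,\Omega)$, and let $\Pi=\operatorname{diag}(p_1,\dots,p_N)$.

**Lemma A.1** (Signal and missing pattern). *There is an event $\mathcal A\in\mathcal F$ with $\mathbb P(\mathcal A)\to1$ on which:*

*(i) $\|U\|_{2,\infty}\le C\sqrt{K/N}$, $\|V\|_{2,\infty}\le C\sqrt{K/T}$, $c\sqrt{NT}\,I\preceq D\preceq C\sqrt{NT}\,I$, $\|\beta\|\le C\sqrt N$ and $\|F\|\le C\sqrt T$;*

*(ii) $U'\Omega_{\cdot t}U\succeq(\underline p/2)I$, $V'\Omega_{i\cdot}V\succeq(\underline p/2)I$ and $\hat p_i\ge\underline p/2$ for all $i,t$;*

*(iii) $\|\ddot\Omega\|+\|W-J\|\le C\sqrt m$.*

*Proof.* (i) We have $\|U_i\|^2=\beta_i'(\beta'\beta)^{-1}\beta_i\le CK/N$ and $\psi_K(M^\star)\ge\psi_K(\beta)\psi_K(F)\ge c\sqrt{NT}$. By the arithmetic–geometric mean inequality,

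$$\psi_K(M^\star)^2\le\big[\det(\beta'\beta)\det(F'F)\big]^{1/K}\le\frac{\|\beta\|_F^2}{K}\cdot\frac{\|F\|_F^2}{K}\le CNT.$$

Assumption 3.1 (iii) now bounds $\|D\|$, and $\|\beta\|\psi_K(F)\le\|D\|$ bounds $\|\beta\|$. The claims for $V$ and $F$ are symmetric.

(ii) Condition on $\mathcal M$. The $(k,l)$ entry of $U'(\Omega_{\cdot t}-\Pi)U$ is $x'\ddot\omega_t$ with $x_i=U_{ik}U_{il}$. By Assumption 3.2 (iii) and (F1), w.p.a.1 every such entry is at most $C\sqrt\ell\,\|x\|$ in absolute value. Summing squares gives

$$\max_t\|U'(\Omega_{\cdot t}-\Pi)U\|_F^2\le C\ell\sum_i\|U_i\|^4\le CK^2\ell/N\to0,$$

while $U'\Pi U\succeq\underline pI$. For fixed $i$, the $\omega_{it}$ are independent and bounded. Hence the same argument applies to $V'\Omega_{i\cdot}V-p_iI$ and to $\hat p_i-p_i$.

(iii) Facts (F1) and (F3) bound $\|\ddot\Omega\|$. Moreover $W-J=\widehat\Pi^{-1}\ddot\Omega\,(I-\mathbf 1\mathbf 1'/T)$, and the last factor is a projection. ∎

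**Remark A.1.** Lemma A.1 is the only place where the law of $\Omega$ is used. If the sub-Gaussian condition of CK is taken unconditionally, it still gives (iii). The bound on $U'\Omega_{\cdot t}U$ can then be obtained from their cluster condition, given $\mathcal M$, by the device of Janson (2004). With clusters of size at most $\vartheta$, split the units into $\vartheta$ sets that each meet every cluster at most once. Hölder's inequality and Hoeffding's lemma give $\mathbb E[\exp(x'\ddot\omega_t)\mid\mathcal M]\le\exp(\vartheta\|x\|^2/8)$. The bound in the proof of (ii) becomes $C\vartheta K^2\ell/N$, which vanishes by their Assumption 3.3 (ii).

From now on we condition on $\mathcal F$ and work on $\mathcal A$. The $\varepsilon_{it}$ remain i.i.d., and $\omega_{it}\le W_{it}\le2/\underline p$.

Call an $N\times K$ matrix $S$ a *row score* if $S_i=\Theta^{(i)\prime}\varepsilon_{i\cdot}$, where the $T\times K$ matrices $\Theta^{(i)}$ are $\mathcal F$-measurable and satisfy

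$$\|\Theta^{(i)}\|\le C,\qquad\|\Theta^{(i)}\|_{2,\infty}\le C\sqrt{K/T}.$$

Define *column scores* by exchanging units and periods. By Lemma A.1, $EV$ and $A$ are row scores, with $\Theta^{(i)}=\hat p_i^{-1}\Omega_{i\cdot}V$ and $\Theta^{(i)}=\Omega_{i\cdot}V(V'\Omega_{i\cdot}V)^{-1}$ respectively. Likewise $E'U$ and $B$ are column scores, with coefficient matrices $\widehat\Pi^{-1}\Omega_{\cdot t}U$ and $\Omega_{\cdot t}U(U'\Omega_{\cdot t}U)^{-1}$.

**Lemma A.2** (Noise). *(i) $\max_i\|\varepsilon_{i\cdot}\|\lesssim\sqrt T$, $\max_t\|\varepsilon_{\cdot t}\|\lesssim\sqrt N$ and $\|E\|\lesssim\sqrt m\lesssim\lambda$.*

*(ii) A row score $S$ satisfies*

$$\|S\|_{2,\infty}\lesssim\sqrt{K\ell},\qquad\max_t\|U'\Omega_{\cdot t}S\|\lesssim K\sqrt\ell,\qquad\max_t\|S'\Omega_{\cdot t}\varepsilon_{\cdot t}\|\lesssim N\sqrt{K/T}+\sqrt{KN\ell}.$$

*A column score satisfies the same bounds with units and periods exchanged.*

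*Proof.* (i) The upper bounds follow from (F1)–(F3). By (F2) and Lemma A.1 (ii), w.p.a.1 we have $n\|E\|^2\ge\|E\|_F^2\ge\sum_{i,t}\omega_{it}\varepsilon_{it}^2\ge cNT$. Thus (2.2) gives $\lambda\ge c\sqrt m$.

(ii) Each entry of $S$ and of $U'\Omega_{\cdot t}S$ is a linear form in $\mathcal E$ whose coefficient vector has norm at most $C$. So (F1) gives the first two bounds. The vector $S'\Omega_{\cdot t}\varepsilon_{\cdot t}=\sum_i\omega_{it}\varepsilon_{it}S_i$ has independent summands. The mean of the $i$-th summand is $\sigma^2\omega_{it}$ times the $t$-th row of $\Theta^{(i)}$, so it has norm at most $C\sqrt{K/T}$. Apply (F2) to each of the $K$ coordinates. ∎

**Lemma A.3** (Entrywise products). *For an $N\times T$ matrix $X$ and vectors $a_i,b_t,c_i,d_t$ of matching dimensions,*

$$\Big|\sum_{i,t}X_{it}(a_i'b_t)(c_i'd_t)\Big|\le\|X\|\Big(\sum_i\|a_i\|^2\|c_i\|^2\Big)^{1/2}\Big(\sum_t\|b_t\|^2\|d_t\|^2\Big)^{1/2}.$$

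*In particular, $\|X\circ(\Phi\Psi')\|\le\|X\|\,\|\Phi\|_{2,\infty}\|\Psi\|_{2,\infty}$.*

*Proof.* Let $\mathsf A$ and $\mathsf B$ have rows $a_i\otimes c_i$ and $b_t\otimes d_t$. The sum equals $\langle\mathsf A,X\mathsf B\rangle$, which is at most $\|X\|\|\mathsf A\|_F\|\mathsf B\|_F$ in absolute value. For the second claim, take $a_i=\Phi_i$ and $b_t=\Psi_t$, and let $c_i,d_t$ be the coordinates of two arbitrary unit vectors. ∎

### A.2 Proof of Proposition 3.3

Write $Y=M^\star+E=U_\circ D_\circ V_\circ'+Y_\perp$, where the first term is the rank-$K$ truncated SVD. Since $\lambda/\sqrt{NT}\lesssim\ell/\sqrt n\to0$, Weyl's inequality and (2.2) give, w.p.a.1,

$$\|Y_\perp\|\le\|E\|\le\tfrac78\lambda,\qquad\psi_K(D_\circ)\ge c\sqrt{NT}\ge2\lambda.$$

Hence

$$M^\circ=U_\circ(D_\circ-\lambda I)V_\circ',\qquad Y-M^\circ=\lambda U_\circ V_\circ'+Y_\perp.\tag{A.2}$$

Put $\Delta=M^\circ-M^\star$, $G=(W-J)\circ\Delta$ and $H=\widetilde M-M^\circ$. By (A.2), $\|\Delta\|\le\lambda+\|E\|\le2\lambda$.

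**Step 1: $G$ is small.** Let $P=(I-UU')U_\circ$ and $Q=(I-VV')V_\circ$. From $U_\circ D_\circ=YV_\circ$ and $V_\circ D_\circ=Y'U_\circ$ we obtain

$$PD_\circ=(I-UU')EV_\circ,\qquad QD_\circ=(I-VV')E'U_\circ.$$

Therefore $\|P\|+\|Q\|\lesssim\sqrt{m/(NT)}=n^{-1/2}$. Substituting $V_\circ=VV'V_\circ+Q$, and using Lemma A.2 and $T/n=m/N$, we get

$$\begin{aligned}\|PD_\circ\|_{2,\infty}&\le\|EV\|_{2,\infty}+\|E\|_{2,\infty}\|Q\|+\|U\|_{2,\infty}\|E\|\\&\lesssim\sqrt{K\ell}+\sqrt{T/n}+\sqrt{Km/N}\ \lesssim\ \sqrt{m\ell}\,\sqrt{K/N}.\end{aligned}$$

Symmetrically, $\|QD_\circ\|_{2,\infty}\lesssim\sqrt{m\ell}\sqrt{K/T}$. It follows that $\|V_\circ\|_{2,\infty}\le\|V\|_{2,\infty}+\|Q\|_{2,\infty}\lesssim\sqrt{K/T}$.

Splitting $\Delta$ as $UU'\Delta VV'+(I-UU')\Delta+UU'\Delta(I-VV')$ gives

$$\Delta=U(U'\Delta V)V'+P(D_\circ-\lambda I)V_\circ'+U(U'U_\circ)(D_\circ-\lambda I)Q'.$$

Recall that $0\preceq D_\circ-\lambda I\preceq D_\circ$, both matrices being diagonal, and that $\|\Delta\|\lesssim\ell\sqrt m$. So each of the three terms has the form $\Phi\Psi'$ with

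$$\|\Phi\|_{2,\infty}\|\Psi\|_{2,\infty}\lesssim\ell\sqrt m\cdot K/\sqrt{NT}=K\ell/\sqrt n.$$

Lemmas A.3 and A.1 (iii) yield $\|G\|\lesssim K\ell\sqrt{m/n}$. Consequently

$$\xi:=\sqrt{2K}\,\|G\|+\|W\circ M^R\|_F\lesssim\eta\sqrt{NT},\qquad\xi/\lambda\lesssim\eta\sqrt n\to0.\tag{A.3}$$

**Step 2: comparing objective values.** Let $H_\perp=(I-U_\circ U_\circ')H(I-V_\circ V_\circ')$, with compact SVD $U_\perp D_\perp V_\perp'$. The matrix $U_\circ V_\circ'+U_\perp V_\perp'$ has operator norm one. Pairing it with $\widetilde M=M^\circ+H$ gives

$$\|\widetilde M\|_*\ge\|M^\circ\|_*+\langle U_\circ V_\circ',H\rangle+\|H_\perp\|_*.$$

By (A.2), the gradient of the quadratic part of $\mathcal L$ at $M^\circ$ is

$$W\circ(M^\circ-Z)=G+\Delta-E-W\circ M^R=G-W\circ M^R-\lambda U_\circ V_\circ'-Y_\perp.$$

The terms in $U_\circ V_\circ'$ cancel. Since $W_{it}\ge\omega_{it}$,

$$0\ge\mathcal L(\widetilde M)-\mathcal L(M^\circ)\ge\tfrac12\|\Omega\circ H\|_F^2+\langle G-W\circ M^R,H\rangle-\langle Y_\perp,H\rangle+\lambda\|H_\perp\|_*.$$

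Here $\langle Y_\perp,H\rangle=\langle Y_\perp,H_\perp\rangle\le\frac78\lambda\|H_\perp\|_*$. The matrix $H-H_\perp$ has rank at most $2K$ and Frobenius norm at most $\|H\|_F$, so

$$|\langle G,H\rangle|\le\|G\|\big(\sqrt{2K}\|H\|_F+\|H_\perp\|_*\big).$$

By (A.3), $\|G\|\le\lambda/16$ w.p.a.1, and then

$$\tfrac12\|\Omega\circ H\|_F^2+\tfrac{\lambda}{16}\|H_\perp\|_*\le\xi\|H\|_F.\tag{A.4}$$

**Step 3: the observed entries control $H$.** Decompose $H$ orthogonally as $\Phi V'+U\Psi'+H_0$, where

$$\Phi=HV,\qquad\Psi=(I-VV')H'U,\qquad H_0=(I-UU')H(I-VV').$$

By (F4), (A.4) and (A.3),

$$\|H_0\|_F\le\|H_\perp\|_*+(\|P\|+\|Q\|)\|H\|_F=o_p(1)\|H\|_F.$$

For the other two components,

$$\|\Omega\circ(\Phi V'+U\Psi')\|_F^2=\sum_i\Phi_i'V'\Omega_{i\cdot}V\Phi_i+\sum_t\Psi_t'U'\Omega_{\cdot t}U\Psi_t+2\sum_{i,t}\omega_{it}(\Phi_i'V_t)(U_i'\Psi_t).$$

By Lemma A.1 (ii), the first two sums total at least $(\underline p/2)(\|\Phi\|_F^2+\|\Psi\|_F^2)$. In the last sum we may replace $\omega_{it}$ by $\omega_{it}-p_i$, because $\sum_tV_t\Psi_t'=V'\Psi=0$. Lemma A.3 then bounds its absolute value by

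$$\|\ddot\Omega\|\,\|U\|_{2,\infty}\|V\|_{2,\infty}\|\Phi\|_F\|\Psi\|_F\le CKn^{-1/2}\|H\|_F^2.$$

Thus $\|\Omega\circ H\|_F^2\ge(\underline p/2-o_p(1))\|H\|_F^2$. Now (A.4) gives $\|H\|_F\lesssim\xi\lesssim\eta\sqrt{NT}$, which is the first claim.

**Step 4: the basis.** Let $\widetilde P=I-\widetilde U\widetilde U'$ and $\check U=\widetilde U\widetilde U'YVD^{-1}$. Since $YVD^{-1}=U+EVD^{-1}$, the stated expansion holds with $R=-\widetilde PYVD^{-1}$.

Because $M^\circ$ has rank $K$, Weyl's inequality gives $\|\widetilde PM^\circ\|\le\psi_{K+1}(\widetilde M)+\|H\|\le2\|H\|$. As $D_\circ\preceq2(D_\circ-\lambda I)$, it follows that $\|\widetilde PU_\circ D_\circ\|\le4\|H\|$. Also, $Y_\perp V_\circ=0$ and (F4) give $\|Y_\perp V\|\le\|E\|\|Q\|$. Hence

$$\|R\|\le\big(4\|H\|+\|E\|\|Q\|\big)\|D^{-1}\|\lesssim\eta+1/n\lesssim\eta.$$

Finally, $\|\check U-U\|=o_p(1)$, so $\check U$ has rank $K$ w.p.a.1. Its columns lie in the column space of $\widetilde U$, and therefore form a basis of it. ∎

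### A.3 Proof of Proposition 3.4

**Lemma A.4** (One least squares step). *Let $\check U=U+SD^{-1}+R$, where $S$ is a row score and $\|R\|\lesssim\delta$ for some $\delta\in[\eta,\sqrt K\eta]$. The matrix $R$ may depend on the data in any way. Then w.p.a.1 all the coefficients $f_t=(\check U'\Omega_{\cdot t}\check U)^{-1}\check U'\Omega_{\cdot t}z_{\cdot t}$ are defined, and*

$$\max_t\|f_t-DV_t-B_t\|\lesssim\delta\sqrt{KN}.$$

*The same statement holds with units and periods exchanged.*

*Proof.* All bounds below are uniform in $t$. Put $\Gamma=\check U-U$. By Lemma A.2 and (A.1),

$$\|\Gamma\|\le\sqrt N\,\|S\|_{2,\infty}\|D^{-1}\|+\|R\|\lesssim\sqrt{K\ell/T}\to0.$$

Hence $\|\check U'\Omega_{\cdot t}\check U-U'\Omega_{\cdot t}U\|\lesssim\sqrt{K\ell/T}$, and Lemma A.1 (ii) gives $\|(\check U'\Omega_{\cdot t}\check U)^{-1}\|\lesssim1$.

Substitute $z_{\cdot t}=(\check U-\Gamma)DV_t+\varepsilon_{\cdot t}+M^R_{\cdot t}$ and use $U'\Omega_{\cdot t}\varepsilon_{\cdot t}=U'\Omega_{\cdot t}UB_t$. This gives the identity

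$$\begin{aligned}(\check U'\Omega_{\cdot t}\check U)(f_t-DV_t-B_t)={}&\Gamma'\Omega_{\cdot t}\varepsilon_{\cdot t}-\check U'\Omega_{\cdot t}\Gamma\,DV_t\\&-(\check U'\Omega_{\cdot t}\check U-U'\Omega_{\cdot t}U)B_t+\check U'\Omega_{\cdot t}M^R_{\cdot t}.\end{aligned}$$

We show that each of the four terms is $O_p(\delta\sqrt{KN})$, using Lemma A.2 and $\delta\ge K\ell/n+\rho$. For the first,

$$\|\Gamma'\Omega_{\cdot t}\varepsilon_{\cdot t}\|\le\|D^{-1}\|\|S'\Omega_{\cdot t}\varepsilon_{\cdot t}\|+\|R\|\|\varepsilon_{\cdot t}\|\lesssim\sqrt{KN}\Big(\frac1T+\sqrt{\frac{\ell}{NT}}\Big)+\delta\sqrt N.$$

For the second, $\|DV_t\|\le C\sqrt{KN}$ and

$$\|\check U'\Omega_{\cdot t}\Gamma\|\le\|U'\Omega_{\cdot t}S\|\|D^{-1}\|+\|R\|+\|\Gamma\|^2\lesssim\frac{K\sqrt\ell}{\sqrt{NT}}+\delta+\frac{K\ell}T\lesssim\delta.$$

Since $B$ is a column score, the third term has norm $\lesssim\sqrt{K\ell/T}\,\sqrt{K\ell}\le\sqrt N\,K\ell/n$. The fourth has norm $\lesssim\rho\sqrt N$.

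Every bound used here also holds with units and periods exchanged, which proves the last assertion. ∎

*Proof of Proposition 3.4.* Multiplying $\widetilde\beta$ on the right by an invertible matrix does not change the column space of $\widehat F$. The $i$-th row of $\widehat M$ is $\widehat F(\widehat F'\Omega_{i\cdot}\widehat F)^{-1}\widehat F'\Omega_{i\cdot}z_{i\cdot}$, which depends only on that column space. We may therefore change basis before each regression.

Run Step 3 of Algorithm 1 with the basis $\check U$ of Proposition 3.3. Lemma A.4, with $S=EV$ and $\delta=\eta$, gives

$$f_t=DV_t+B_t+r_t,\qquad\max_t\|r_t\|\lesssim\eta\sqrt{KN}.$$

The matrix $\check V$ with rows $D^{-1}f_t$ then satisfies

$$\|\check V-V-BD^{-1}\|\le\sqrt T\max_t\|r_t\|\,\|D^{-1}\|\lesssim\sqrt K\eta.$$

Run Step 4 of Algorithm 1 with $\check V$. The exchanged form of Lemma A.4, with the column score $B$ and $\delta=\sqrt K\eta$, gives coefficients

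$$x_i=DU_i+A_i+q_i,\qquad\max_i\|q_i\|\lesssim\eta K\sqrt T.$$

Since $\widehat M_{it}=x_i'D^{-1}f_t$ and $M^\star_{it}=U_i'DV_t$,

$$\widehat M_{it}-M_{it}-U_i'B_t-V_t'A_i=U_i'r_t+V_t'q_i+(A_i+q_i)'D^{-1}(B_t+r_t)-M^R_{it}.$$

By (A.1), $r_t$ and $q_i$ are uniformly $o_p(1)$. Uniformly in $(i,t)$, the four terms on the right are therefore of order at most $K\eta$, $K^{3/2}\eta$, $K\ell/\sqrt{NT}$ and $\rho$. Each of these is at most $K^{3/2}\eta$. ∎

### A.4 Proofs of the limit theorems

*Proof of Theorem 3.1.* Let $\bar u$ be the average of $U_i$ over $\mathcal I$, and let $\bar v$ be the average of $V_t$ over $\mathcal T$. By Lemma A.1 (i), w.p.a.1,

$$\|\bar u\|^2=\bar\beta_{\mathcal I}'(\beta'\beta)^{-1}\bar\beta_{\mathcal I}\ge c/N,\qquad\|\bar v\|^2\ge c/T.\tag{A.5}$$

Averaging the expansion in Proposition 3.4 gives

$$\frac1{|\mathcal G|}\sum_{(i,t)\in\mathcal G}(\widehat M_{it}-M_{it})=\langle a+b,\mathcal E\rangle+O_p(K^{3/2}\eta),\tag{A.6}$$

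where $a$ and $b$ are the $\mathcal F$-measurable matrices

$$a_{it}=\frac{\mathbf 1\{t\in\mathcal T\}}{|\mathcal T|}\,\omega_{it}\,\bar u'(U'\Omega_{\cdot t}U)^{-1}U_i,\qquad b_{it}=\frac{\mathbf 1\{i\in\mathcal I\}}{|\mathcal I|}\,\omega_{it}\,\bar v'(V'\Omega_{i\cdot}V)^{-1}V_t.$$

Summing squares and using $U'\Omega_{\cdot t}U\preceq I$,

$$\|a\|_F^2=\frac1{|\mathcal T|^2}\sum_{t\in\mathcal T}\bar u'(U'\Omega_{\cdot t}U)^{-1}\bar u\ge\frac{\|\bar u\|^2}{|\mathcal T|},\tag{A.7}$$

and likewise for $b$. The formula for $\mathcal V_{\mathcal G}$ is unchanged when $\beta$ or $F$ is multiplied on the right by an invertible matrix. Hence

$$\mathcal V_{\mathcal G}=\sigma^2\big(\|a\|_F^2+\|b\|_F^2\big)\ge\frac{c}{N|\mathcal T|}+\frac{c}{T|\mathcal I|}\ge\frac c{gm}.$$

By Assumption 3.3, the remainder in (A.6) is $o_p(\mathcal V_{\mathcal G}^{1/2})$.

Lemma A.1 and (A.7) also give

$$\max_{i,t}|a_{it}|\le C\sqrt{\frac K{N|\mathcal T|}}\,\|a\|_F,\qquad\max_{i,t}|b_{it}|\le C\sqrt{\frac K{T|\mathcal I|}}\,\|b\|_F.$$

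The supports of $a$ and $b$ meet only within $\mathcal G$, and $|\mathcal G|\le gm$. Therefore

$$|\langle a,b\rangle|\le CK\sqrt{\frac{|\mathcal G|}{NT}}\,\|a\|_F\|b\|_F\le CK\sqrt{g/n}\,\|a\|_F\|b\|_F.$$

By (A.1), the conditional variance $\sigma^2\|a+b\|_F^2$ of $\langle a+b,\mathcal E\rangle$ equals $(1+o(1))\mathcal V_{\mathcal G}$.

Given $\mathcal F$, the variable $\langle a+b,\mathcal E\rangle$ is a weighted sum of independent centered variables with bounded third absolute moments. By the Berry–Esseen theorem, the Kolmogorov distance between its standardized conditional law and $\mathcal N(0,1)$ is at most

$$\frac{C\max_{i,t}|a_{it}+b_{it}|}{\|a+b\|_F}\le C\sqrt{K/n}\to0.$$

This holds on an $\mathcal F$-measurable event whose probability tends to one. Taking expectations and applying Slutsky's theorem completes the proof. ∎

*Proof of Theorem 3.2.* Let $\widehat U$ have rows $D^{-1}x_i$, with $x_i$ and $\check V$ as in Section A.3. The matrices $\widehat\beta$ and $\widehat F$ equal $\widehat U$ and $\check V$ up to invertible right factors. So we may compute $\widehat{\mathcal V}_{\mathcal G}$ from $\widehat U$ and $\check V$.

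We have $\|\widehat U-U\|_{2,\infty}\lesssim\sqrt{K\ell/(NT)}=o(N^{-1/2})$. Thus $\max_t\|\widehat U'\Omega_{\cdot t}\widehat U-U'\Omega_{\cdot t}U\|=o_p(1)$. By (A.5), the average of $\widehat U_i$ over $\mathcal I$ is $\bar u+o_p(\|\bar u\|)$. The same statements hold for $\check V$. The true Gram matrices have eigenvalues in $[\underline p/2,1]$, so each quadratic form in $\widehat{\mathcal V}_{\mathcal G}$ is $1+o_p(1)$ times its counterpart in $\mathcal V_{\mathcal G}$, uniformly.

Finally, Proposition 3.4 and Lemma A.2 give $\max_{i,t}|\widehat M_{it}-M_{it}|\lesssim K\sqrt{\ell/n}+K^{3/2}\eta\to0$. With (F2), this yields $\widehat\sigma^2\to\sigma^2$ in probability. Hence $\widehat{\mathcal V}_{\mathcal G}/\mathcal V_{\mathcal G}\to1$ in probability. ∎

*Proof of Corollary 4.1.* Subtract the expansions (A.6) of the two arms. The two weight matrices are supported on the treated and the untreated entries respectively, so the conditional variances add. The ratio of the largest weight to the Frobenius norm of the weights is still at most $C\sqrt{K/n}$, and the Berry–Esseen argument applies unchanged. The proof of Theorem 3.2 shows that each variance estimator is ratio consistent. ∎
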